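# STRONG SIGNALS AND THE SAMPLE COMPLEXITY OF ℓ₁-REGULARIZED POISSON REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known guarantees for the ℓ₁-regularized maximum-likelihood (ML) estimator in Poisson regression deteriorate with the largest intensity, although bright measurements are the most informative ones. We show that this effect is real, and determine its size under Gaussian design. For an $s$-sparse parameter of Euclidean norm $\sigma$ whose non-zero entries vary in modulus, variable selection has its threshold at $n=s\exp[(1/2+o(1))\sigma^2]$. Below the threshold, the entire regularization path fails. Parameters with entries in $\{0,\pm1\}$ are an exception. For them polynomially many samples suffice, even though the irrepresentability condition is violated by a diverging factor.

***Index Terms*—** Poisson regression, ℓ₁-regularization, variable selection, sample complexity, irrepresentability

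## 1. INTRODUCTION

Li and Cevher [9] gave conditions under which the ℓ₁-regularized ML estimator selects the correct variables in Poisson regression with the canonical link. Both their admissible regularization coefficient and their probability bound get worse as the largest intensity $\lambda_{\max}$ grows. This is counterintuitive, because a count with mean $\lambda$ determines $\log\lambda$ to within about $\lambda^{-1/2}$. Does a stronger signal really make variable selection harder for this estimator, and by how much?

We answer the question for the Gaussian design, which [9] proposes as a candidate for its curvature assumption. Our contributions are the following.

1. We locate the threshold at $\log(n/s)\sim\sigma^2/2$ (Theorem 4.1). The lower bound holds for all regularization coefficients at once, so data-dependent tuning cannot avoid it.

2. We deduce that selection from $n\ll p$ samples ends at the signal strength $\sigma^2=2\log(p/s)$ (Corollary 4.1).

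3. We show that sign vectors escape the exponential bound (Theorem 4.2). For them, the estimator can be consistent in both selection and ℓ∞-estimation while the irrepresentability constant tends to infinity.

### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_d$ for the projection onto $d^\perp$. The standard normal tail is $\bar\Phi$, and $v^\pm$ are the positive and negative parts of $v$. Limits are taken as $p\to\infty$, and "whp" means with probability tending to one. Positive constants $c,C$ may change between lines, and depend only on the fixed numbers $\epsilon,K$ below.

## 2. RELATED WORKS

For linear regression with Gaussian design, Wainwright [15] found the threshold $2s\log(p-s)$, which does not grow with the signal. We use his primal-dual witness method, and his observation that the irrelevant columns are independent of the oracle residual. Sufficient conditions for sparse Poisson models and general M-estimators appear in [5, 7, 9, 10]. These results do not determine how the necessary sample size depends on $\sigma$. The single index results of [11] keep the moments of the response bounded.

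The closest work on signal strength is by Lerasle and Roche [8]. They bound the risk of the *unregularized* Poisson ML estimator, and explain heuristically that the empirical Hessian needs at least $e^{\sigma^2/2}$ samples to reach its population curvature. The underlying fact, that a sum of random exponentials can be dominated by its largest terms, is classical [1, 3]. For a related attenuation model and other losses, a sufficient sample size exponential in the signal norm [4] was improved to a polynomial one in [2]. None of these papers gives a lower bound for variable selection.

Irrepresentability is essentially necessary in the linear model [15, 16]. Lee, Sun and Taylor [7] prove a partial converse for M-estimators, assuming a symmetric error term and a small ℓ₂-error. Theorem 4.2 shows that no unconditional converse holds in Poisson regression. In particular, our lower bound cannot be obtained by showing that the Hessian at the true parameter violates irrepresentability. We instead bound the score at every parameter value.

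## 3. PROBLEM FORMULATION

Let $\theta^\natural\in\mathbb R^p$ have support $\mathcal S$ of size $s$, and put $\sigma:=\|\theta^\natural\|$. The matrix $A\in\mathbb R^{n\times p}$ has independent standard normal entries and rows $a_i$. Given $A$, the counts $y_i$ are independent Poisson variables with means $\lambda_i:=\exp(-\langle a_i,\theta^\natural\rangle)$. The estimator of [9] is

$$\hat\theta\in\arg\min_{\vartheta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\left[y_i\langle a_i,\vartheta\rangle+e^{-\langle a_i,\vartheta\rangle}\right]+\rho\|\vartheta\|_1,\qquad\rho>0 .$$

The quantities $n$, $s$ and $\theta^\natural$ may depend on $p$. We measure the unevenness of the parameter by

$$\omega:=1-\frac{\|\theta^\natural\|_1^2}{s\sigma^2},$$

which vanishes exactly when all non-zero entries have the same modulus.

## 4. MAIN RESULT

Fix $\epsilon\in(0,1)$ and $K\ge1$.

**Assumption 1.** We have $s\le\sqrt p$ and $\log\log p\ll\sigma^2\le Ks$. The moduli of the non-zero entries of $\theta^\natural$ are within a factor $K$ of each other.

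The lower bound on $\sigma$ makes the usual factor $\log p$ negligible on the scale $e^{\sigma^2}$.

**Assumption 2.** We have $\omega\log p\ge C_*\log\sigma$, for a sufficiently large constant $C_*=C_*(\epsilon,K)$.

For any fixed $\omega>0$, this allows $s$ up to a small power of $p$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold.*

1. *If $n\le se^{(1-\epsilon)\sigma^2/2}$, then whp no minimizer $\hat\theta$, for any $\rho>0$, has support $\mathcal S$.*
2. *If $n\ge se^{(1+\epsilon)\sigma^2/2}$ and $\rho=n^{-1/2}e^{\sigma^2/4}\log^3(np)$, then whp $\hat\theta$ is unique, has the signs of $\theta^\natural$, and satisfies*
$$\|\hat\theta-\theta^\natural\|_\infty\le n^{-1/2}e^{-\sigma^2/4}\log^4(np).$$

Applying the theorem with $\epsilon/3$ gives the limit of the compressive regime.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold. If $\sigma^2\le(2-\epsilon)\log(p/s)$, the estimator is consistent in variable selection for some $n=o(p)$. If $\sigma^2\ge(2+\epsilon)\log(p/s)$, it is inconsistent for every $n\le p$.*

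*Remark.* The obstruction lies in the estimator and not in the data. The mean of $-a_i1\{y_i>0\}$ is $c_\sigma\theta^\natural/\sigma$, with $c_\sigma\to(2\pi)^{-1/2}$. Thresholding the sample mean, as in [11], therefore recovers the signs under Assumption 1 once $n\ge Cs\log p$.

Assumption 2 cannot be dropped. Let $\mathcal H:=n^{-1}\sum_i\lambda_ia_ia_i^T$ be the Hessian at $\theta^\natural$, and define

$$\mathrm{IR}:=\left\|\mathcal H_{\mathcal S^c,\mathcal S}\,\mathcal H_{\mathcal S,\mathcal S}^{-1}\operatorname{sign}(\theta^\natural_{\mathcal S})\right\|_\infty .$$

The irrepresentability assumption of [9] implies $\mathrm{IR}<1$.

**Theorem 4.2.** *There are absolute constants $c_\flat,C_\flat>0$ with the following property. Let $\theta^\natural\in\{0,\pm1\}^p$ and $\log^4(np)\le s\le\sqrt p$.*

1. *If $n\le sp^{c_\flat}$, then whp no minimizer, for any $\rho>0$, has the signs of $\theta^\natural$.*
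2. *If $n\ge p^{C_\flat}$, there is a deterministic $\rho$ for which whp $\hat\theta$ is unique, has the signs of $\theta^\natural$, and satisfies $\|\hat\theta-\theta^\natural\|_\infty\le C\sqrt{\log s/\log n}$.*
3. *If $n\ge p$, then whp $\mathrm{IR}\ge c\,s^{1/4}(\log p)^{1/2}(\log n)^{-5/4}$.*

For example, take $s=2\lceil\log^5p\rceil$. A sign vector is recovered from $\lceil p^{C_\flat}\rceil$ samples with vanishing ℓ∞-error, while $\mathrm{IR}\to\infty$. If half of its non-zero entries are multiplied by $1.01$, the estimator needs more than $\exp(\log^5p)$ samples. We do not determine the optimal exponent between $c_\flat$ and $C_\flat$.

## 5. PROOF OF THE MAIN RESULT

Let $B$ and $Z$ consist of the columns of $-A$ in $\mathcal S$ and $\mathcal S^c$, and let $b_i$ be the rows of $B$. Put

$$\theta:=\theta^\natural_{\mathcal S},\quad u:=\theta/\sigma,\quad z:=\operatorname{sign}\theta,\quad g:=Bu,\quad W:=BP_u,\quad \xi:=y-\lambda,\quad\tau:=n\rho .$$

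Then $\lambda_i=e^{\sigma g_i}$, and $(g,y)$, $W$, $Z$ are independent. A set subscript on $B$ or $W$ selects rows. For $x\in\mathbb R^s$ define

$$m(x):=\exp(Bx),\qquad r(x):=y-m(x),\qquad L(x):=\sum_i(m_i-y_i\log m_i),$$

so that $\nabla L=-B^Tr$. The optimality conditions take their usual form [15].

**Lemma 5.1.** *The vector $(x,0)$ is a minimizer if and only if $B^Tr(x)\in\tau\partial\|x\|_1$ and $\|Z^Tr(x)\|_\infty\le\tau$. If the inequality is strict and $B$ is injective, there is no other minimizer.*

For any single vector $r$ determined by $(B,y)$, whp

$$\sqrt{\log p}\,\|r\|\le\|Z^Tr\|_\infty\le2\sqrt{\log p}\,\|r\|.\tag{1}$$

We need the lower bound along the whole path.

**Lemma 5.2.** *Suppose $s\le\sqrt p$ and $\sigma^2+\log n=O(\sqrt p)$. Whp, for all $\tau>0$, every minimizer $(x,0)$ satisfies $\|r(x)\|\le3\tau/\sqrt{\log p}$, provided that $\|r(x)\|\ge1$ or $n\le p^{2/3}$.*

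*Proof.* For fixed $r$, the event $\|Z^Tr\|_\infty<\frac12\sqrt{\log p}\,\|r\|$ has probability at most $\exp(-p^{3/4})$. Whp all columns of $Z$ have norm at most $np$. Consider a set of vectors of norm at least one, determined by $(B,y)$, with an $(np)^{-1}$-net of size $\exp(o(p^{3/4}))$. By a union bound, whp $\|Z^Tr\|_\infty\ge\frac13\sqrt{\log p}\,\|r\|$ throughout the set. If $n\le p^{2/3}$, we take the unit sphere.

Otherwise, let $F(\tau):=\min_x\{L(x)+\tau\|x\|_1\}$ and $V:=2n+\|y\|^2$. Since $\log m\le\sqrt m$, we have $L\ge(\|m\|_1-\|y\|^2)/2$. Also $F\le L(0)=n$. Hence $F$ ranges over an interval of length at most $V$, and $\|m\|_\infty\le V$ at all minimizers. For minimizers $x,x'$ at $\tau\le\tau'$,

$$F(\tau')-F(\tau)\ge L(x')-L(x)-\langle\nabla L(x),x'-x\rangle\ge\frac{\|r(x')-r(x)\|^2}{2V}.$$

The residuals on the path therefore have a net of size $1+2(Vnp)^2$. By Markov's inequality, $\log V=O(\sqrt p)$ whp. □

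The next theorem is the main step. Given $k>0$ with $\log_2(n/k)$ a positive integer, let $t:=\bar\Phi^{-1}(k/n)$. Call $k$ *admissible* if

$$k\ge C_0s,\qquad C_0\le t\le(1-\epsilon/2)\sigma,\qquad k/t^2\to\infty,$$

where $C_0$ is a large constant.

**Theorem 5.3.** *Let $\sigma\to\infty$ and let $k$ be admissible. Whp the following hold for all $x\ne0$, with $r=r(x)$. First, $\|r\|\ge1$. Moreover:*

*(a) If $k\ge C_0s\log t$ and $\langle B^Tr,x\rangle\ge0$, then $\|P_uB^Tr\|\le C\sqrt k\,\|r\|$.*

*(b) If $t\le\sigma/3$, then $\langle B^Tr,x+\theta/2\rangle\le C\sigma t\sqrt k\,\|r\|$.*

Part (a) says that, in directions orthogonal to $\theta$, the score behaves as if there were only $k$ samples. The sign vector has a component in these directions exactly when $\omega>0$.

*Proof of Theorem 4.1, part 1.* Let $\eta$ be a small constant. Choose $k\in[\eta\omega s\log p,\,2\eta\omega s\log p]$ with $\log_2(n/k)\in\mathbb Z$. If $C_*\ge C_0/\eta$, then $k\ge C_0s\log\sigma$. Suppose that $(x,0)$ is a minimizer with support $\mathcal S$. Then $B^Tr=\tau\operatorname{sign}x$, so

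$$\langle B^Tr,x\rangle\ge0,\qquad\|P_uB^Tr\|^2\ge\tau^2(s-\|u\|_1^2)=\tau^2\omega s .$$

If $k/n\le\bar\Phi(C_0)$, then $t^2\le2\log(n/k)\le(1-\epsilon)\sigma^2\le Ks$. Thus $k$ is admissible and Theorem 5.3(a) applies. Otherwise $n\le Ck\le p^{2/3}$, and the conclusion of (a) follows from $\|B\|\le C\sqrt k$. In both cases Lemma 5.2 gives

$$\omega s\le Ck/\log p\le2C\eta\,\omega s,$$

which is false for small $\eta$. □

*Proof of Theorem 4.2, part 1.* Take $\epsilon=1/2$ and $k\in[C_0s,2C_0s]$ with $\log_2(n/k)\in\mathbb Z$. Correct signs imply $B^Tr=\tau\theta$. If $k/n>\bar\Phi(C_0)$, then $n\le p^{2/3}$ and $\tau\le C\|r\|$. Otherwise Theorem 5.3(b) gives $\tau s/2\le Cst\|r\|$, where $t^2\le2c_\flat\log p$. For small $c_\flat$, both conclusions contradict Lemma 5.2. □

For the positive results, let $\check x$ minimize $L(x)+\tau\langle z,x\rangle$.

**Lemma 5.4.** *In the setting of Theorem 4.1, part 2, put $\ell:=\log(np)$ and $N:=ne^{\sigma^2/2}$. Whp $\check x$ exists and is unique, with $\|\check x-\theta\|\le C\ell^3\sqrt{s/N}$ and $\|r(\check x)\|\le C\tau\ell^{-3/2}$.*

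**Lemma 5.5.** *In the setting of Theorem 4.2, let $n\ge p$. For a suitable deterministic $\tau$, whp $\check x$ exists and is unique, with $\|\check x-\theta\|\le C\sqrt{s/\log n}$ and $\|r(\check x)\|\le C\tau/\sqrt{\log n}$.*

*Proof of part 2 of both theorems.* The law of $\check x$ is invariant under rotations fixing $u$ and $z$. Its component orthogonal to these vectors therefore has a uniformly random direction.

In Theorem 4.1, their span has the orthonormal basis $u$, $P_uz/\sqrt{\omega s}$, whose entries are $O(\sqrt{\log p/s})$. Hence whp

$$\|\check x-\theta\|_\infty\le C\|\check x-\theta\|\sqrt{\log p/s}\le\ell^4/\sqrt N=o(s^{-1/2}),$$

whereas $\min_j|\theta_j|\ge\sigma/(K\sqrt s)$. In Theorem 4.2 we have $z=\sqrt s\,u$, and the same argument gives $\|\check x-\theta\|_\infty\le C\sqrt{\log s/\log n}<1$ for large $C_\flat$.

In both cases $\operatorname{sign}\check x=z$, and (1) gives $\|Z^Tr(\check x)\|_\infty<\tau$. Lemma 5.1 completes the proof. □

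Section 6 proves Theorem 5.3, Lemmas 5.4 and 5.5, and part 3 of Theorem 4.2.

## 6. TECHNICAL SUPPLEMENTS

### 6.1. Standard tools

Let $G$ be a $q\times q'$ standard Gaussian matrix. We use the following results.

- **(T1)** [14] If $q\ge q'$, its singular values lie within $\sqrt{q'}+a$ of $\sqrt q$ with probability at least $1-2e^{-a^2/2}$. For a fixed matrix $D$, $\mathbb E\|DG\|\le C(\|D\|_F+\sqrt{q'}\|D\|)$.
- **(T2)** [6] If a set $\mathcal T$ of unit vectors has Gaussian width $w$, then $\inf_{v\in\mathcal T}\|Gv\|\ge\sqrt{q-1}-w-a$ with probability at least $1-e^{-a^2/2}$.
- **(T3)** [12] With probability at least $1-Ce^{-cq}$, all $v$ satisfy $\|Gv\|\ge\frac14\sqrt q\,\|v\|-9\sqrt{\log q'}\,\|v\|_1$.
- **(T4)** [13] For $q$ i.i.d. points $X_i$, the sums $\sum_i\phi(X_i)1\{X_i\in U\}$, with $U$ in a class of VC dimension $O(s)$, have expected maximal deviation from their means at most $C\sqrt{sq\,\mathbb E\phi^2}$.

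By (T4) and bounded differences, for each fixed $a$ there is a constant $C_a$ with the following property. Among $q\ge C_as$ standard Gaussian vectors in $u^\perp$, whp every unit $d\perp u$ has inner product at least $a$ with $q\bar\Phi(a)/2$ or more of them. We call this **(T5)**.

For $x\in\mathbb R^s$, write $x-\theta=\alpha u+v$ with $v\perp u$, and set $\delta:=B(x-\theta)$. Then

$$r_i\delta_i=(y_i-m_i)\log(m_i/\lambda_i)\le\xi_i^2/\lambda_i.\tag{2}$$

Indeed, the left side is positive only for $m_i$ between $y_i$ and $\lambda_i$, and there the bound follows from $\log a\le a-1$. The sum $\chi:=\sum_i\xi_i^2/\lambda_i$ has mean $n$.

### 6.2. Levels of intensity

Let $k$ be admissible. Put $J:=\log_2(n/k)-1$, $j_0:=-\lceil2\log_2t\rceil-1$ and $k_j:=2^jk$. Define $t_j:=\bar\Phi^{-1}(k_j/n)$ for $j\le J$, and $t_j:=-\infty$ for $j>J$. Thus $t_0=t$ and $t_J=0$. For a unit vector $d$, let

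$$I_j(d):=\{i:\langle b_i,d\rangle>t_j\},\quad I_j:=I_j(u),\quad D_j:=I_{j+1}\setminus I_j,\quad\Lambda_j:=e^{\sigma t_j},\quad\Lambda:=\Lambda_0 .$$

The normal hazard rate at $a\ge0$ lies in $[a,a+1]$. Consequently $t_{j_0}\le t+1$, and for $j_0\le j<J$,

$$\frac{\log2}{t+2}\le t_j-t_{j+1}\le\frac1{t_{j+1}},\qquad\frac nk\le2e^{t(t+2)/2}=o(\sqrt\Lambda).\tag{3}$$

If $R\ge(1+\epsilon/3)(t+2)$, summing a geometric series gives

$$\sum_{j=l}^Jk_je^{Rt_j}\le Ck_le^{Rt_l}\qquad(j_0\le l\le J).\tag{4}$$

This covers every $R\ge\sigma$, and also $R=\sigma/2$ when $t\le\sigma/3$.

Let $\xi^\circ$ be $\xi$ with its entries in $I_0$ set to zero, and let $G_j^\pm:=\{i\in D_{j-1}:\pm\xi_i\ge\sqrt{\lambda_i}\}$.

**Lemma 6.1.** *The following hold whp.*

1. *We have $\frac34k_j\le|I_j|\le\frac54k_j$ for $j_0\le j\le J+1$, and $\|W_{I_j}\|\le C\sqrt{k_j}$ for $j\ge0$.*
2. *At most $3k$ indices have $|g_i|>t$, and $\sum_i[(|g_i|-t)^+]^2\le k$.*
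3. *For $j_0<j\le0$, we have $|G_j^\pm|\ge k_j/20$ and $\sum_{i\notin I_j}y_i\le Ck_j\Lambda_j$.*
4. *We have $\|\xi^\circ\|\le C\sqrt{k\Lambda}$ and $\|B^T\xi^\circ\|+\chi\le Ck\sqrt\Lambda$. If $t\le\sigma/3$, then $\|\xi^\circ\|_1\le Ck\sqrt\Lambda$.*

*Proof.* The cardinality bounds follow from Chernoff's inequality, since $k_{j_0}\to\infty$. For $G_j^\pm$ we also use the central limit theorem for Poisson variables, and $\bar\Phi(1)>0.15$. The bound on $W_{I_j}$ is (T1). The sum in item 2 has mean at most $4k/t^2$ and variance $O(k)$.

By (4), the sum in item 3 has mean $O(k_j\Lambda_j)$ and variance $O(k_j\Lambda_j^2)$. The failure probabilities from Chebyshev's inequality add up to $O(1/k_{j_0})$.

Similarly, $\|\xi^\circ\|^2$ has mean $O(k\Lambda)$ and variance $O(k\Lambda^2)$. When $t\le\sigma/3$, $\|\xi^\circ\|_1$ has mean $O(k\sqrt\Lambda)$ and variance $O(k\Lambda)$. By independence, $\|W^T\xi^\circ\|\le\sqrt k\,\|\xi^\circ\|$ whp. Finally, $\mathbb E\langle g,\xi^\circ\rangle^2\le Ct^2k\Lambda+n=o(k^2\Lambda)$, and $\mathbb E\chi=o(k\sqrt\Lambda)$. □

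For a given $x$, put $\nu:=t|\alpha|+\|v\|$ and $h:=\|r(x)\|/\sqrt k$.

**Lemma 6.2.** *Whp, all $x$ satisfy $h\ge c\,(\sqrt\Lambda+\Lambda\min\{1,\nu\})$.*

*Proof.* Apply (T5) to $G_0^\pm$, conditionally on $(g,y)$. If $\alpha\ge0$, at least $ck$ indices in $G_0^-$ have $\delta_i\ge\nu$, and hence $-r_i\ge\Lambda\nu+\sqrt\Lambda$. If $\alpha<0$, at least $ck$ indices in $G_0^+$ have $\delta_i\le-\nu$, and hence $r_i\ge\Lambda(1-e^{-\nu})+\sqrt\Lambda$. □

**Lemma 6.3.** *Suppose $k\ge C_0s\log t$. Whp, $\|B_T\|^2\le C(k+t^2|T|)$ for all index sets $T$. Moreover, for all unit $d$ and $0\le j\le J+1$,*

$$k_j/4\le|I_j(d)|\le3k_j,\qquad\|B_{I_j(d)}P_d\|\le C\sqrt{k_j}.$$

*Proof.* The first claim follows from (T1) and a union bound, since $\log\binom nq\le k+q\log(n/k)\le k+qt^2$.

Take a $t^{-3}$-net of the sphere with at most $e^{4s\log t}$ points. For a net point $d_0$ and $-1\le j\le J+1$, the bounds $|I_j(d_0)|\in[\frac34k_j,\frac54k_j]$ and $\|B_{I_j(d_0)}P_{d_0}\|\le C\sqrt{k_j}$ fail with probability at most $Ce^{-ck_j}$. For large $C_0$, they hold simultaneously whp.

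Given $d$, let $d_0$ be a nearest net point, and put $E:=\{i:|\langle b_i,d-d_0\rangle|>1/(2t)\}$. The first claim gives $|E|/(4t^2)\le C(k+t^2|E|)t^{-6}$. Hence $|E|\le k/t^2$ and $\|B_E\|\le C\sqrt k$. By (3),

$$I_{j-1}(d_0)\setminus E\subseteq I_j(d)\subseteq I_{j+1}(d_0)\cup E .$$

This gives the cardinality bounds, and also

$$\|B_{I_j(d)}P_d\|\le\|B_{I_{j+1}(d_0)}P_{d_0}\|+\|B_E\|+t^{-3}\|B_{I_j(d)}\|\le C\sqrt{k_j}.\qquad\square$$

### 6.3. Proof of Theorem 5.3

We work on the events above. Lemma 6.2 gives $\|r\|\ge1$.

**Part (a).** Put $d:=x/\|x\|$ and $\psi:=\|P_ud\|=\|P_u-P_d\|$. Let $\tilde r:=r-\xi^\circ$, so that $\tilde r_i=\lambda_i-m_i$ outside $I_0$. By Lemmas 6.1 and 6.2,

$$\|\tilde r\|\le C\sqrt k\,h,\qquad\|B^T(r-\tilde r)\|\le Ckh .$$

We must show that $\|P_uB^Tr\|\le Ckh$.

*Case 1: $\nu\le1$.* Here $\psi\le1/t$ and $\|x\|\le\sigma+2/t$. For $j\ge0$, let $U_j:=I_j\cup I_j(d)$. Lemma 6.3 gives $\|B_{U_j}\|\le Ct\sqrt{k_j}$ and $\|W_{U_j}\|\le C\sqrt{k_j}$. Hence $\|\delta_{U_j}\|\le C\nu\sqrt{k_j}$.

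Outside $U_j$, both $\lambda_i$ and $m_i$ are at most $e^2\Lambda_j$, so $|\tilde r_i|\le e^2\Lambda_j|\delta_i|$. Split the indices into $U_0$ and the sets $U_{j+1}\setminus U_j$. By (4) and Lemma 6.2,

$$\|W^T\tilde r\|\le Ckh+C\nu\sum_{j=0}^Jk_j\Lambda_j\le Ckh .$$

*Case 2: $\nu>1$.* Now $\Lambda\le Ch$. The set $I_3(d)\setminus I_0$ has at least $k/2$ elements, each with $-\tilde r_i\ge e^{\|x\|t_3}-\Lambda$. With $R:=\max\{\sigma,\|x\|\}$, it follows that

$$e^{Rt_3}\le Ch.\tag{5}$$

We have $\tilde r^-\le m$. Split the indices into $I_3(d)$ and the sets $I_{j+1}(d)\setminus I_j(d)$. Lemma 6.3, (4) and (5) give

$$\|P_dB^T\tilde r^-\|\le Ckh+C\sum_{j=3}^Jk_je^{Rt_j}\le Ckh .$$

Since $\tilde r^+\le\lambda$ outside $I_0$, the same argument gives $\|P_uB^T\tilde r^+\|\le Ckh$. Therefore

$$B^Tr=\pi_+u-\pi_-d+\zeta,\qquad\|\zeta\|\le Ckh,$$

where $\pi_+:=\langle g,\tilde r^+\rangle$ and $\pi_-:=\langle Bd,\tilde r^-\rangle$.

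An index contributing a negative term to $\pi_\pm$ has $\tilde r_i^\pm\le1$. Thus $\pi_\pm\ge-\sqrt n\|B\|\ge-Ctn\ge-Ckh$. Item 2 of Lemma 6.1 gives $\pi_+\le t\|\tilde r^+\|_1+Ckh$. The hypothesis $\langle B^Tr,d\rangle\ge0$ gives $\pi_-\le|\pi_+|+Ckh$. With $\Theta:=t\psi$, we conclude that

$$\|P_uB^Tr\|\le\psi|\pi_-|+Ckh\le\Theta\|\tilde r^+\|_1+Ckh.\tag{6}$$

For $j_0<j\le0$, item 3 of Lemma 6.1 and (4) give

$$\|\tilde r^+\|_1\le C\sqrt{k_j}\,\|r\|+Ck_j\Lambda_j.\tag{7}$$

Let $C_1$ be a large constant. If $\Theta\le C_1$, the choice $j=0$ finishes the proof.

Otherwise, choose $j\le0$ with $\Theta/(2C_1)\le2^{-j/2}\le\Theta/C_1$. Since $\Theta\le t$, we have $j>j_0$. We show that $x$ cannot fit the counts in $G_j^+$.

Because $\|W_{I_0}d\|\le C\psi\sqrt k$, at least half of the indices in $G_j^+$ satisfy $(Wd)_i\le C\psi2^{-j/2}$. They also satisfy $0<g_i\le t+(1+|j|)/t$. Using $\langle u,d\rangle\le1-\psi^2/2$, we obtain for these indices

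$$\langle b_i,d\rangle\le t+\frac{1+|j|-\Theta^2/2+C\Theta2^{-j/2}}t\le t-\frac{\Theta^2}{4t}\le t_3,$$

provided that $C_1$ is large. By (5) they have $m_i\le Ch$, whereas $y_i\ge\Lambda_j$. There are at least $k_j/40$ of them, so $\sqrt{k_j}\,\Lambda_j\le C\|r\|$. Now (7) yields $\|\tilde r^+\|_1\le C2^{j/2}kh\le Ckh/\Theta$, and (6) proves (a).

**Part (b).** We have

$$\langle B^Tr,x+\theta/2\rangle=\sum_ir_i(\log m_i+\sigma g_i/2).$$

Terms with $|g_i|\le t$ and $m_i\ge\max\{y_i,\sqrt\Lambda\}$ are non-positive, and we discard them. By (2), every other term is at most $\xi_i^2/\lambda_i+\frac32\sigma|g_ir_i|$. We have $\chi\le Ckh$, and $\sum_{|g_i|>t}|g_ir_i|\le Ctkh$ by item 2 of Lemma 6.1.

The remaining indices have $|g_i|\le t$ and $m_i<\max\{y_i,\sqrt\Lambda\}$. They satisfy

$$|r_i|\le|\xi_i^\circ|+(\lambda_i+\sqrt\Lambda)\min\{1,|\delta_i|\}.$$

Over those in $D_j$, the sum of $\min\{1,|\delta_i|\}$ is at most $Ck_j\min\{1,\nu\}$, by item 1 of Lemma 6.1. The sum of $|r_i|$ over the remaining indices is therefore at most

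$$Ck\sqrt\Lambda+C\min\{1,\nu\}\sum_{j=0}^Jk_j(\Lambda_j+\sqrt\Lambda)\le Ckh,$$

by (3), (4) and Lemma 6.2. The total is at most $C\sigma tkh$. □

### 6.4. Proof of Lemma 5.4

Put $Q:=n/s$, so that $\ell=Q^{o(1)}$ and $\sigma^2\le2\ell$. Recall that $\tau=\ell^3\sqrt N$, and define

$$\gamma:=\tau\sqrt s/N\le Q^{-1/3},\qquad M:=N/(s\ell^{10}),\qquad T:=\{i:\lambda_i>M\}.$$

All bounds on random quantities below hold whp.

*Step 1: curvature.* With $\beta:=\epsilon/2$,

$$n\,\mathbb E[\lambda_1;\lambda_1>M]\le nM^{-\beta}\,\mathbb E\lambda_1^{1+\beta}=N\left(\ell^{10}e^{(1+\beta)\sigma^2/2}/Q\right)^\beta\le NQ^{-c}.$$

Hence $|T|\le s\ell^{-10}$. Chebyshev's inequality gives $\sum_{i\notin T}\lambda_i\le2N$. Let $H:=\sum_{i\notin T}\lambda_ib_ib_i^T$. By (T1) and $\|g\|_\infty\le2\sqrt\ell$, we have $\|H\|\le CN\ell$.

Weighting the law of $b_1$ by $\lambda_1/\mathbb E\lambda_1$ turns it into $\mathcal N(\theta,I)$. Under this law, the event $\{\lambda_1\le M,\ |\langle b_1,d\rangle|\ge1/2\}$ has probability at least $1/2$ for every unit $d$. Thus $\mathbb EH\succeq(N/8)I$. Since $\sqrt{sMN}=o(N)$, (T4) gives

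$$\inf_{\|d\|=1}\sum_{i\notin T}\lambda_i1\{|\langle b_i,d\rangle|\ge1/2\}\ge N/4.\tag{8}$$

*Step 2: an approximate solution.* Let $\Delta_0:=-\tau(\mathbb EH)^{-1}z$, so that $\|\Delta_0\|\le8\gamma$. Let $\Delta_1$ be its projection onto $\ker B_T$. Given $g$ and $W_T$, the rows of $W_{T^c}$ are still independent Gaussian vectors. Hence $\|B\Delta_0\|_\infty$ and $\|B\Delta_1\|_\infty$ are at most $C\sqrt\ell\,\gamma$. The singular values of $B_T$ are at least $\sqrt s/2$, so $\|\Delta_1-\Delta_0\|\le C\ell^{-4}\gamma$.

Put $m^1:=m(\theta+\Delta_1)$. On $T$ we have $m^1_i=\lambda_i$. Outside $T$, we have $m_i^1-\lambda_i=\lambda_i\langle b_i,\Delta_1\rangle+O(\lambda_i\ell\gamma^2)$. The gradient of the objective at $\theta+\Delta_1$ is therefore

$$\zeta=(H-\mathbb EH)\Delta_0+H(\Delta_1-\Delta_0)-B^T\xi+O(N\ell^{3/2}\gamma^2),$$

with the error measured in norm. The first term has second moment at most $CMNs\ell\gamma^2$, and $\mathbb E\|B^T\xi\|^2=N(s+\sigma^2)$. Hence $\|\zeta\|\le CN\gamma\ell^{-2}$.

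*Step 3: the exact solution.* For $\|\Delta\|\le1$, put $w:=m(\theta+\Delta_1+\Delta)-m^1$. By (8),

$$\mathcal E:=\langle w,B\Delta\rangle\ge cN\|\Delta\|^2.$$

The derivative of the objective at this point, in the direction $\Delta$, is $\mathcal E+\langle\zeta,\Delta\rangle$. It is positive on a sphere of radius $C\gamma\ell^{-2}$. By strict convexity, there is a unique minimizer, and it lies inside that sphere. Thus $\|\check x-\theta\|\le C\gamma$. At the minimizer, $B^Tw=-\zeta$ and

$$c\sum_i\min\{w_i^2/\lambda_i,|w_i|\}\le\mathcal E\le CN\gamma^2\ell^{-4}.$$

Write $w=w'+w''$, where $w'$ keeps the entries with $i\notin T$ and $|w_i|\le\lambda_i$. Then

$$\|w'\|^2\le CM\mathcal E,\qquad\|B^Tw'\|^2\le C\|H\|\mathcal E,\qquad\|w''\|_1\le\sqrt{|T|}\,\|w''\|+C\mathcal E .$$

In particular, $\|B^Tw''\|\le CN\gamma\ell^{-3/2}$. Applying (T3) to $B^T$ and using $N\gamma=\tau\sqrt s$, we get $\|w''\|\le C\tau\ell^{-3/2}$.

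Finally, $\|w'\|^2+\|m^1-\lambda\|^2\le CMN\ell\gamma^2=C\tau^2\ell^{-9}$, and $\|\xi\|\le\ell\sqrt N=\tau\ell^{-2}$. Since $r(\check x)=\xi-(m^1-\lambda)-w$, the lemma follows. □

### 6.5. Proof of Lemma 5.5

We use the levels of Section 6.2, now with $k\in[c_0s,2c_0s]$ for a small constant $c_0$. The bounds (3) and item 1 of Lemma 6.1 hold with the same proofs. Here $t^2\asymp\log n$, and $\kappa:=\sigma/t\ge t^3/4$. Choose

$$\tau:=\Lambda t\sqrt s .$$

Whp $\chi\le\Lambda$, and $|\xi_i|\le\lambda_i/2+C\log n$ for all $i$.

*Step 1: a null space property.* Whp, every $r$ with $W^Tr=0$ satisfies

$$\sqrt s\,\|r\|\le12\sum_{j=1}^Jj\,\|r_{D_j}\|_1.\tag{9}$$

To see this, condition on $g$ and let $\Gamma$ be a standard Gaussian vector. A unit vector violating (9) has

$$\langle\Gamma,r\rangle\le\frac{\sqrt s}4+\Big(\|\Gamma_{I_1}\|^2+\sum_{j\ge1}\sum_{i\in D_j}[(|\Gamma_i|-3j)^+]^2\Big)^{1/2}.$$

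The set of these vectors has width at most $\sqrt s/4+C\sqrt k\le\sqrt s/2$, for small $c_0$. Now apply (T2).

*Step 2: a first bound on the residual.* Whp the rows with $y_i>0$ span $\mathbb R^s$, so $L$ is coercive and strictly convex. Let $x$ minimize $L+\tau\langle z,\cdot\rangle$ over the half-space $\alpha\ge-\sigma$. Since $z=\sqrt s\,u$, we have $W^Tr=0$. Testing optimality against $\theta$ gives $\langle r,\delta\rangle\ge\Lambda ts\alpha$. By (2), this implies $\alpha\le1$, and so $|\alpha|\le\sigma$.

Let $i\in D_j$ with $j\ge1$. By (3), $\lambda_i\le\Lambda e^{-j\kappa/2}$. Since $4^{-j}\Lambda\ge\Lambda/n^2\gg\log n$, we have $y_i\le4^{-j}\Lambda$. If $|r_i|>4^{-j}\Lambda$, it follows that $r_i<0$ and $\delta_i\ge j\kappa/4$. In all cases,

$$j|r_i|\le j4^{-j}\Lambda+\frac4\kappa\left(\xi_i^2/\lambda_i-r_i\delta_i\right).$$

The bracket is non-negative for every index, by (2). Summing and using (9), we obtain

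$$\|r\|\le C\sqrt s\,\Lambda\,(1+t|\alpha|/\kappa).\tag{10}$$

In particular, $\|r\|_\infty\le C\sqrt s\,t^2\Lambda\le\Lambda e^{\kappa/4}$.

*Step 3: localization.* On $D_{-2}$ we have $\lambda_i\ge\Lambda e^{\kappa/2}$, so $m_i\ge\lambda_i/4$ and $\delta_i\ge-2$. Since $|D_{-2}|\ge k/16$ and $\|W_{I_0}\|\le C\sqrt s$, some index in $D_{-2}$ has $\langle b_i,v\rangle\le C_2\|v\|$, for a constant $C_2$.

By (T5), for a large constant $l$, some index in $D_l$ has $\langle b_i,v\rangle\ge2C_2\|v\|$. For this index, $m_i\le2\Lambda e^{\kappa/4}$ and $\lambda_i\ge\Lambda e^{-C\kappa}$, so $\delta_i\le C\kappa$.

Both indices satisfy $|g_i-t|\le C/t$, and hence $\alpha g_i=\alpha t+O(\kappa)$. Therefore

$$\alpha t+C_2\|v\|\ge-C\kappa,\qquad\alpha t+2C_2\|v\|\le C\kappa .$$

These inequalities give $\|v\|+t|\alpha|\le C\kappa=C\sqrt s/t$. The constraint is thus inactive, and $x=\check x$. Substituting into (10) gives $\|r\|\le C\sqrt s\,\Lambda=C\tau/t$. □

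### 6.6. Proof of Theorem 4.2, part 3

We have $\mathrm{IR}=\|Z^Tw\|_\infty$, where $w$ minimizes $\sum_iw_i^2/\lambda_i$ subject to $B^Tw=z$. Put $\ell:=\log n$ and $q:=\lceil80\sqrt s\,\ell^{3/2}\rceil=o(s)$. Let $T_1$ and $T_2$ index the $s+q$ and $s+2q$ largest entries of $g$. All bounds below hold whp.

Let $g_{(i)}$ be the $i$-th largest entry. The variables $i\log[\bar\Phi(g_{(i+1)})/\bar\Phi(g_{(i)})]$ are independent standard exponentials, and the hazard rate is at most $2\sqrt\ell$ on the range of $g$. Hence

$$\sigma\,(g_{(s+q)}-g_{(s+2q)})\ge\frac{\sigma q}{4s\sqrt\ell}\ge20\ell .\tag{11}$$

For $j=1,2$, let $f_j$ be the projection of $g_{T_j}$ onto $\ker W_{T_j}^T$. Given $g$, this kernel is a uniformly random subspace of dimension $jq+1$. Since $n\ge s^2$, we have $\|g_{T_j}\|^2\asymp s\ell$, and so $\|f_j\|^2\asymp q\ell$.

The vector $\sqrt s\,f_1/\|f_1\|^2$, extended by zeros, is feasible. Optimality of $w$ and (11) then give $\|w_{T_2^c}\|\le n^{-10}\sqrt s$.

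Write $f_2=B_{T_2}(u+v)$ with $v\perp u$. By (T1), the singular values of $W_{T_2}$ on $u^\perp$ exceed one, so $\|u+v\|\le1+\|g_{T_2}\|\le n$. Also $\|B\|\le n$. Therefore

$$\sqrt s=\langle z,u+v\rangle=\langle w,B(u+v)\rangle\le\|w\|\,\|f_2\|+n^{-8}\sqrt s .$$

This gives $\|w\|\ge c\,s^{1/4}\ell^{-5/4}$, and (1) completes the proof. □
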